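\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathcal I}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\diff}{\,\mathrm d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sign}{sign}

\title{Fast-Mixing Energy Based Models Whose Exact Generators\\ Are Exponentially Steep}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Generalized Energy Based Model (GEBM) reweights the latent noise of a generator and is sampled by MCMC. This lets a generator of small slope fit separated modes, but the chain then mixes slowly, so the cost has only been moved. We show that a net gain is possible, and that it can be exponential. We give an explicit GEBM on $\R^d$ that satisfies the Gaussian isoperimetric and log-Sobolev inequalities with universal constants. Its base is Gaussian, and the first two derivatives of its energy are polynomial in $d$. Yet every map that pushes a standard Gaussian, of any dimension, exactly onto this model has Lipschitz constant at least $c\,2^{d/2}/d^{3/2}$. These inequalities therefore do not imply Lipschitz transport from a Gaussian, even with a subexponential loss. The obstruction is topological.

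We also determine the cost of approximation. For $2\le p\le\infty$ and $2^{-d}\le\varepsilon\le1/100$, reaching total variation error $\varepsilon$ on our model requires a Jacobian of $L^p$ norm $\varepsilon^{-(1/2-1/p)}$, up to factors polynomial in $d$. Up to factors polynomial in $d$ and $\log(1/\varepsilon)$, the same norm suffices for every target whose Poincar\'e constant and log-density Hessian are polynomially bounded. Finally, products of the model give a polynomial separation at constant total variation error.
\end{abstract}

\section{Introduction}

Energy-based models describe a distribution through an unnormalized density and are sampled with a Markov chain, usually a form of Langevin dynamics. The cost of sampling is governed by functional inequalities. A smooth density that satisfies a log-Sobolev inequality with a moderate constant can be sampled quickly, while a bottleneck slows the chain down.

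Implicit models, such as the generator of a GAN, apply a single map to Gaussian noise. Here the scarce resource is the \emph{slope} of the map, which is commonly kept small to stabilize training. A target with two separated modes forces a large slope, because the generator has to cross the gap on a latent set of small probability \cite{cornish,tanielian,salmona}.

Arbel, Zhou and Gretton \cite{arbel} combined the two approaches in the Generalized Energy Based Model (GEBM). An energy reweights the latent noise, and Langevin dynamics is run in the latent space. They argued that the generator can then be simpler than that of a GAN, since the latent posterior may itself be multimodal, and their experiments support this. But a posterior with separated modes is exactly what Langevin dynamics cannot sample quickly. More generally, the usual lower bounds on slope rest on the functional inequalities that a Lipschitz image inherits from the Gaussian. They apply just as well to a GEBM whose posterior satisfies those inequalities. This leaves a basic question about the model:
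\begin{quote}
\emph{Can a GEBM whose sampler mixes quickly represent a distribution that no generator of comparable slope can represent alone?}
\end{quote}
In the language of analysis, this asks whether the transfer of functional inequalities along Lipschitz maps has a converse. On the real line it does: the Gaussian isoperimetric inequality, applied to half-lines, says that the monotone map from the Gaussian is Lipschitz.

We prove that the converse fails by an exponential factor in high dimension. Our example is the standard Gaussian on $\R^d$, with an energy that suppresses thin tubes around the subspaces $\{x_i=x_j=0\}$. A diffusion can go around tubes of codimension two, and the isoperimetric constant stays bounded away from zero (Theorem~\ref{thm:iso}). A generator also has to map \emph{surfaces} in its latent space, and these cannot avoid the tubes. As a result, an exact generator needs slope $2^{d/2}$, up to a polynomial factor, whatever its architecture and latent dimension (Theorem~\ref{thm:lower}). The bound remains exponential for the $L^p$ average of the slope, for any fixed $p>2$, and for mixtures of up to $2^{d/2}$ generators.

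We then show that this example has the worst possible dependence on accuracy. Every target with a Poincar\'e inequality and a bounded log-density Hessian can be approximated to total variation error $\varepsilon$ with $L^p$ slope $\varepsilon^{-(1/2-1/p)}$, for $2\le p\le\infty$. This holds up to factors polynomial in those two constants, the dimension and $\log(1/\varepsilon)$ (Theorem~\ref{thm:upper}). Thus separated modes cost a Lipschitz constant of order $1/\varepsilon$, fast mixing reduces the cost to $1/\sqrt\varepsilon$, and in general it does no better.

Section~\ref{sec:model} sets up the problem and defines the model. Section~\ref{sec:sampling} treats its sampler. Section~\ref{sec:generators} contains the lower and upper bounds for generators, and Section~\ref{sec:related} reviews earlier work. All proofs are in the appendices.

\section{Generalized energy-based models and generators}\label{sec:model}

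We write $\gamma_m$ for the standard Gaussian measure on $\R^m$, and $\varphi,\Phi$ for the density and distribution function of $\gamma_1$. The letters $c,C$ denote positive universal constants that may change from line to line.

A \textbf{generator} is a locally Lipschitz map $G:\R^m\to\R^d$, with $m$ arbitrary. It represents the law $G_\#\gamma_m$ of $G(Z)$, where $Z\sim\gamma_m$. A \emph{mixture of $J$ generators} outputs $G_\iota(Z)$, where $\iota\in\{1,\dots,J\}$ is a random index independent of $Z$.

\begin{definition}[Slope]
The $L^p$ slope of a generator is $\|\nabla G\|_p=(\EE\|\nabla G(Z)\|_{\rm op}^p)^{1/p}$, and $\|\nabla G\|_\infty$ is its Lipschitz constant. For a mixture, the expectation is also taken over $\iota$. The slope needed to represent $\QQ$ with error $\varepsilon$ is
\[
\Lambda_p(\QQ,\varepsilon)=\inf\bigl\{\|\nabla G\|_p:\ m\ge1,\ \TV(G_\#\gamma_m,\QQ)\le\varepsilon\bigr\},
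\]
where the infimum is over single generators.
\end{definition}

A \textbf{GEBM} with Gaussian prior, base generator $G_0$ and energy $E$ is the law $\QQ=(G_0)_\#\nu$, where $\nu(\mathrm dz)\propto e^{-E(G_0(z))}\gamma_m(\mathrm dz)$ is the \emph{latent posterior} \cite{arbel}. Its overdamped sampler is
\begin{equation}\label{eq:langevin}
\mathrm dz_t=-\bigl(z_t+\nabla(E\circ G_0)(z_t)\bigr)\diff t+\sqrt2\diff W_t,\qquad z_0\sim\gamma_m.
\end{equation}

\paragraph{Functional inequalities.}
Let $\II=\varphi\circ\Phi^{-1}$. For a Borel set $\Omega$ with open $h$-neighbourhood $\Omega^h$, let $\nu^+(\Omega)=\liminf_{h\downarrow0}\nu(\Omega^h\setminus\Omega)/h$. The \emph{Gaussian isoperimetric inequality} with constant $b$, and the \emph{log-Sobolev} and \emph{Poincar\'e inequalities} with constant $\kappa$, state that
\[
\nu^+(\Omega)\ge b\,\II(\nu(\Omega)),\qquad
\Ent_\nu(f^2)\le2\kappa\int|\nabla f|^2\diff\nu,\qquad
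\Var_\nu(f)\le\kappa\int|\nabla f|^2\diff\nu
\]
for all $\Omega$ and all smooth $f$. Each implies the next, with $\kappa=b^{-2}$ \cite{barthe,bgl}. If $G_0$ is $L$-Lipschitz, then $\QQ$ inherits them from $\nu$, with constants $b/L$ and $\kappa L^2$. A bottleneck in $\QQ$ must therefore be paid for either by the base or by the sampler. To obtain a net gain we need a target with no bottleneck.

\begin{definition}[The model]\label{def:model}
For $d\ge14$, let $\QQ_d$ be the GEBM on $\R^d$ whose base generator is the identity and whose energy is
\begin{equation}\label{eq:energy}
E_d(x)=\sum_{i=1}^d\log\bigl(1+w(x_i)\bigr)-\log\Bigl(1+\sum_{i=1}^dw(x_i)\Bigr),\qquad w(t)=\frac{e^d}{\cosh(d^2t)}.
\end{equation}
\end{definition}

The model has a simple description. Draw $x\sim\gamma_d$, and mark each coordinate independently with odds $w(x_i)$. Roughly, a coordinate is marked when $|x_i|<1/d$. Then $e^{-E_d(x)}$ is the probability of at most one mark, so $\QQ_d$ is the law of $x$ given that event. For $r>0$, define the union of tubes
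\[
B_r=\{x\in\R^d:\ |x_i|\le3r\text{ and }|x_j|\le3r\text{ for some }i\ne j\}.
\]

\begin{proposition}\label{prop:model}
The energy is smooth, with $0\le E_d\le2d^2$, $|\nabla E_d|\le d^{5/2}$ and $\|\nabla^2E_d\|_{\rm op}\le2d^4$. Every orthant has $\QQ_d$-measure $2^{-d}$, and $\QQ_d(B_r)\le8\cdot2^{-d}$ for $r=1/(12d)$.
\end{proposition}

The proof is in Appendix~\ref{app:model}. Mass passes freely between two orthants that share a facet, but there is almost none near the places where three or more orthants meet. In this sense $\QQ_d$ has the shape of the edge graph of the cube.

\section{Sampling from the model}\label{sec:sampling}

The energy $E_d$ is neither convex nor uniformly bounded in $d$, and general perturbation bounds give constants that degrade exponentially. In fact the model mixes as quickly as its base, up to a constant factor.

\begin{theorem}\label{thm:iso}
For all $d\ge14$, the model $\QQ_d$ satisfies the Gaussian isoperimetric inequality, and hence the log-Sobolev inequality, with universal constants. The law $\PP_t$ of its sampler \eqref{eq:langevin} satisfies
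\[
\KL(\PP_t\|\QQ_d)\le2d^2e^{-ct},\qquad\chi^2(\PP_t\|\QQ_d)\le e^{2d^2-ct}.
\]
\end{theorem}

We prove this in Appendix~\ref{app:iso}. The diffusion thus reaches total variation error $\varepsilon$ in time $O(\log(d/\varepsilon))$. Since $E_d$ is $2d^4$-smooth, the standard guarantees for discrete samplers under a log-Sobolev inequality also apply. They give polynomially many steps in $d$ and $1/\varepsilon$ for the unadjusted Langevin algorithm \cite{vempala}, and in $d$ and $\log(1/\varepsilon)$ for the proximal sampler \cite{ccsw,altschuler}.

\section{Replacing the sampler by a generator}\label{sec:generators}

\subsection{Lower bounds}

The next proposition says that a generator of small slope cannot both spread its mass over many orthants and stay away from the tubes. We write $\sign y\in\{-1,1\}^d$ for the vector of signs of $y$, with $\sign0=1$.

\begin{proposition}\label{prop:square}
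Let $X=G_\iota(Z)$ be the output of a mixture of generators, and let $Y$ be any random vector in $\R^d$ on the same probability space. Suppose that $r>0$ and
\begin{equation}\label{eq:square}
\Pr(|X-Y|_\infty>r)+\Pr(Y\in B_r)+2\,\EE\sum_{\sigma\in\{-1,1\}^d}\Pr(\sign Y=\sigma\mid\iota)^2\ \le\ \delta\ \le\ \tfrac18.
\end{equation}
Then, for $2\le p<\infty$,
\[
\|\nabla G\|_p\ge\frac{c\,r}{\sqrt p\,d^{1/p}}\,\delta^{-(1/2-1/p)},\qquad
\|\nabla G\|_\infty\ge\frac{c\,r}{\sqrt{\delta\log(d/\delta)}}.
\]
\end{proposition}

The proof, in Appendix~\ref{app:square}, places a random square in the latent space. Each of its points is a standard Gaussian vector, and its opposite sides are independent. We colour each point by the orthant of its image. With high probability no colour appears on two opposite sides. Lebesgue's covering theorem then forces three colours to meet, which can only happen in a tube. Applied to our model, this gives the main result.

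\begin{theorem}\label{thm:lower}
Let $d\ge14$. The following hold for every latent dimension $m$.
\begin{enumerate}
\item[(i)] Suppose that the output $X$ of a mixture of $J$ generators can be coupled with $Y\sim\QQ_d$ so that $\Pr(|X-Y|_\infty>1/(12d))\le\varepsilon$. If $\varepsilon+10J2^{-d}\le\delta\le1/8$, then for $2\le p<\infty$,
\[
\|\nabla G\|_p\ge\frac{c\,\delta^{-(1/2-1/p)}}{\sqrt p\,d^{1+1/p}},\qquad
\|\nabla G\|_\infty\ge\frac{c}{d\sqrt{\delta\log(d/\delta)}}.
\]
\item[(ii)] If $G_\#\gamma_m=\QQ_d$, then $\|\nabla G\|_\infty\ge c\,2^{d/2}/d^{3/2}$.
\item[(iii)] If $\chi^2(G_\#\gamma_m\|\QQ_d)\le1$, then $\|\nabla G\|_\infty\ge c\,2^{d/4}/d^{3/2}$.
\end{enumerate}
\end{theorem}

The coupling in (i) exists when the total variation error is at most $\varepsilon$, and also when the Wasserstein-$1$ error is at most $\varepsilon/(12d)$. The bounds extend to any prior with a density that is a Lipschitz image of a Gaussian, at the cost of that Lipschitz constant. This covers the uniform law on a cube and, by Caffarelli's theorem \cite{caffarelli}, the strongly log-concave priors assumed in \cite[Proposition 6]{arbel}. Mixtures of generators are a standard remedy for separated modes \cite{khayatkhoei}. Here an exact mixture needs exponentially many components or an exponential Lipschitz constant.

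\paragraph{Constant error.}
Taking products turns a rare error in each block into an almost certain error overall. It also brings the Hessian of the energy down to polylogarithmic size.

\begin{theorem}\label{thm:product}
For every sufficiently large $D$, there is a GEBM $\QQ$ on $\R^D$ with base $\gamma_D$, a universal log-Sobolev constant, and an energy with $\|\nabla^2E\|_{\rm op}\le C\log^4D$, such that the following holds. For $1\le L\le D^{1/4}$, every $L$-Lipschitz generator, of any latent dimension, satisfies
\[
\TV(G_\#\gamma_m,\QQ)\ge1-\exp\Bigl(-\frac{cD}{L^4\log^6D}\Bigr).
\]
\end{theorem}

Even error $0.99$ thus requires a Lipschitz constant of order at least $D^{1/4}/\log^{3/2}D$, while the base of the GEBM is the identity. Theorems~\ref{thm:lower} and~\ref{thm:product} are proved in Appendix~\ref{app:lower}.

\subsection{Upper bounds}

We now show that fast mixing does help a generator, to the extent that Theorem~\ref{thm:lower} allows.

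\begin{theorem}\label{thm:upper}
Let $\nu\propto e^{-U}$ be a probability measure on $\R^d$ with $U\in C^2$. Suppose that $a\ge\max(2,d)$, that $\|\nabla^2U\|_{\rm op}\le a$, and that $\nu$ satisfies the Poincar\'e inequality with constant $a$. For every $0<\varepsilon\le1/3$ there is a generator $G$ with $\TV(G_\#\gamma_m,\nu)\le\varepsilon$ such that, for all $2\le p\le\infty$,
\[
\|\nabla G\|_p\le\bigl(a\log(1/\varepsilon)\bigr)^C\,\varepsilon^{-(1/2-1/p)}.
\]
If $\nu$ is the latent posterior of a GEBM with an $L$-Lipschitz base $G_0$, then $G_0\circ G$ approximates that GEBM to error $\varepsilon$, with at most $L$ times this slope.
\end{theorem}

The construction is in Appendix~\ref{app:upper}. We place independent samples at the vertices of a cube, and join neighbouring samples by trajectories of a stationary sampler. This is possible because the sampler forgets its starting point. We then project the Gaussian onto the edges of the cube, which fails only near a set of codimension two.

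\begin{corollary}\label{cor:sharp}
For $d\ge14$, $2\le p\le\infty$ and $2^{-d}\le\varepsilon\le1/100$,
\[
d^{-C}\varepsilon^{-(1/2-1/p)}\le\Lambda_p(\QQ_d,\varepsilon)\le d^{C}\varepsilon^{-(1/2-1/p)}.
\]
\end{corollary}

There is therefore a threshold at $p=2$. At error $2^{-d}$, a polynomial mean-square slope is enough, while the $L^p$ slope must be exponential for every fixed $p>2$.

\paragraph{Scope.}
Our results concern slope and say nothing about network size or training. In particular, the generator of Theorem~\ref{thm:upper} is not claimed to be efficiently computable. That theorem shows that, when $a$ is polynomial in $d$, an exponential separation in total variation can occur only at exponentially small error. We do not know whether the exponent $1/4$ in Theorem~\ref{thm:product} is optimal. We also leave open whether the slope can be unbounded when the Hessian and the log-Sobolev constant are both bounded independently of the dimension.

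\section{Related work}\label{sec:related}

\paragraph{Energy based refinement of generators.}
Latent Langevin sampling with a learned energy was proposed in \cite{arbel} and, concurrently, in \cite{che}. Proposition 3 of \cite{arbel} and the duality results of \cite{husain} compare the reweighted model with its own base. We compare it with all generators, and we also control the mixing time.

\paragraph{Limits of push-forward models.}
Cornish et al.\ \cite{cornish} show that the bi-Lipschitz constant of a normalizing flow must diverge when the supports of the prior and the target are not homeomorphic. That argument is topological too, but it uses invertibility. For general generators, the bounds of \cite{tanielian,salmona,issenhuth} use Gaussian isoperimetry and concern separated modes. Recent work studies averaged Jacobians, for heavy-tailed targets through Poincar\'e inequalities \cite{tam}, and for multimodal targets \cite{deficit}. By Theorem~\ref{thm:iso}, our model has neither a bottleneck nor heavy tails.

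\paragraph{Lipschitz transport.}
Caffarelli's contraction theorem \cite{caffarelli} has been extended using heat flows \cite{kimmilman} and maps from Wiener space \cite{brownian}, largely as a way to prove functional inequalities. Fathi, Mikulincer and Shenfeld \cite{fms} show that a Gaussian tilted by a $K$-Lipschitz energy, $K\ge1$, is an $e^{O(K^2)}$-Lipschitz image of the Gaussian. Exact Lipschitz generators of $\QQ_d$ therefore exist. Milman \cite{milman} gives a further necessary condition for Lipschitz transport, a comparison of spectra, which weakens as the latent dimension grows. We know of no earlier exponential separation between Gaussian isoperimetry and Lipschitz transport from Gaussians of arbitrary dimension.

\paragraph{Techniques.}
The rotation argument that bounds Gaussian increments is due to Maurey and Pisier \cite{pisier}. Proposition~\ref{prop:square} is close in spirit to Gromov's waist and overlap theorems \cite{gromov03,gromov10} and to Karasev's central point theorem \cite{karasev}, where topology forces a map into a low-dimensional space to have a large fibre. Projection onto a skeleton goes back to Federer and Fleming \cite{federer}. Its use for Sobolev maps, and the role of $p=2$ when the target has non-contractible loops, are familiar from \cite{bethuel,hajlasz}. The trajectories in Theorem~\ref{thm:upper} interpolate the proximal sampler of \cite{lst}, whose convergence under a Poincar\'e inequality was proved in \cite{ccsw}.

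\begin{thebibliography}{99}\small
\bibitem{altschuler} J. Altschuler and S. Chewi. Faster high-accuracy log-concave sampling via algorithmic warm starts. \emph{J. ACM}, 71, 2024.
\bibitem{arbel} M. Arbel, L. Zhou and A. Gretton. Generalized energy based models. \emph{ICLR}, 2021. arXiv:2003.05033.
\bibitem{bgl} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{barthe} F. Barthe and B. Maurey. Some remarks on isoperimetry of Gaussian type. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 36, 2000.
\bibitem{bethuel} F. Bethuel. The approximation problem for Sobolev maps between two manifolds. \emph{Acta Math.}, 167, 1991.
\bibitem{caffarelli} L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214, 2000.
\bibitem{che} T. Che, R. Zhang, J. Sohl-Dickstein, H. Larochelle, L. Paull, Y. Cao and Y. Bengio. Your GAN is secretly an energy-based model and you should use discriminator driven latent sampling. \emph{NeurIPS}, 2020.
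\bibitem{ccsw} Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. \emph{COLT}, 2022.
\bibitem{cornish} R. Cornish, A. Caterini, G. Deligiannidis and A. Doucet. Relaxing bijectivity constraints with continuously indexed normalising flows. \emph{ICML}, 2020.
\bibitem{fms} M. Fathi, D. Mikulincer and Y. Shenfeld. Transportation onto log-Lipschitz perturbations. \emph{Calc. Var. Partial Differential Equations}, 63, 2024.
\bibitem{federer} H. Federer and W. Fleming. Normal and integral currents. \emph{Ann. of Math.}, 72, 1960.
\bibitem{gromov03} M. Gromov. Isoperimetry of waists and concentration of maps. \emph{Geom. Funct. Anal.}, 13, 2003.
\bibitem{gromov10} M. Gromov. Singularities, expanders and topology of maps. Part 2. \emph{Geom. Funct. Anal.}, 20, 2010.
\bibitem{hajlasz} P. Haj{\l}asz. Approximation of Sobolev mappings. \emph{Nonlinear Anal.}, 22, 1994.
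\bibitem{hw} W. Hurewicz and H. Wallman. \emph{Dimension Theory}. Princeton University Press, 1941.
\bibitem{husain} H. Husain, V. De Bortoli and R. Nock. Seasoning generative models for a generalization aftertaste. arXiv:2603.18817, 2026.
\bibitem{issenhuth} T. Issenhuth, U. Tanielian, J. Mary and D. Picard. Unveiling the latent space geometry of push-forward generative models. \emph{ICML}, 2023.
\bibitem{deficit} The Jacobian energy deficit in generative modeling. arXiv:2612.27729, 2026.
\bibitem{karasev} R. Karasev. A topological central point theorem. \emph{Topology Appl.}, 159, 2012.
\bibitem{khayatkhoei} M. Khayatkhoei, A. Elgammal and M. Singh. Disconnected manifold learning for generative adversarial networks. \emph{NeurIPS}, 2018.
\bibitem{kimmilman} Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.}, 354, 2012.
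\bibitem{lst} Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
\bibitem{brownian} D. Mikulincer and Y. Shenfeld. The Brownian transport map. \emph{Probab. Theory Related Fields}, 190, 2024.
\bibitem{milman} E. Milman. Spectral estimates, contractions and hypercontractivity. \emph{J. Spectr. Theory}, 8, 2018.
\bibitem{ov} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173, 2000.
\bibitem{pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206. Springer, 1986.
\bibitem{salmona} A. Salmona, V. De Bortoli, J. Delon and A. Desolneux. Can push-forward generative models fit multimodal distributions? \emph{NeurIPS}, 2022.
\bibitem{tam} E. Tam, Q. Liu, B. Engelhardt and R. Bai. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484, 2026.
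\bibitem{tanielian} U. Tanielian, T. Issenhuth, E. Dohmatob and J. Mary. Learning disconnected manifolds: a no GAN's land. \emph{ICML}, 2020.
\bibitem{vempala} S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix

\section{Properties of the model}

Besides the implications stated in Section~\ref{sec:model}, the appendices use the following published facts.
\begin{itemize}
\item[(F1)] Bobkov's inequality gives $\II(\int f\diff\gamma_d)\le\int\II(f)\diff\gamma_d+\int|\nabla f|\diff\gamma_d$ for Lipschitz $f:\R^d\to[0,1]$ \cite{bgl}. Hence, if such functions $f_k$ converge almost everywhere to $1_\Omega$, then $\liminf_k\int|\nabla f_k|\diff\gamma_d\ge\II(\gamma_d(\Omega))$. The function $\II$ is concave, symmetric about $1/2$, and comparable to $s\sqrt{\log(1/s)}$ on $(0,1/2]$.
\item[(F2)] If $V$ is convex, possibly taking the value $+\infty$, the Brenier map from $\gamma_d$ to a probability measure $e^{-V}\gamma_d$ is $1$-Lipschitz \cite{caffarelli}.
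\item[(F3)] The log-Sobolev and Poincar\'e inequalities tensorize. A log-Sobolev constant $\kappa$ gives decay by the factor $e^{-2t/\kappa}$ of both $\KL$ and $\chi^2$ along the Langevin diffusion, and $W_2(\rho,\nu)^2\le2\kappa\KL(\rho\|\nu)$ for all $\rho$. A Poincar\'e constant $\kappa$ gives $\nu(f\ge\int f\diff\nu+t)\le Ce^{-ct/\sqrt\kappa}$ for $1$-Lipschitz $f$ \cite{bgl,ov}.
\item[(F4)] (Lebesgue's covering theorem \cite{hw}.) If a square is covered by finitely many closed sets, none of which meets two opposite sides, then some point lies in three of the sets.
\end{itemize}

\subsection{Regularity and mass of the tubes}\label{app:model}

Put $g_0=1/(1+w)$, $g_1=w/(1+w)$ and $\theta=\int g_1\diff\gamma_1$. We have $g_1\ge1/2$ on $[-1/d,1/d]$, and $g_1(t)\le\min(1,2e^{d-d^2|t|})$ everywhere. For $d\ge14$ this gives
\begin{equation}\label{eq:theta}
\frac1{3d}\le\frac{\varphi(1/d)}{d}\le\theta\le\varphi(0)\Bigl(\frac2d+\frac4{d^2}\Bigr)\le\frac1d.
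\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:model}]
Since $e^{-E_d}$ is a probability, $E_d\ge0$. Also $E_d\le d\log(1+e^d)\le2d^2$. Let $u=\log w$, so that $|u'|\le d^2$ and $|u''|\le d^4$. Then $E_d(x)=H(u(x_1),\dots,u(x_d))$, where
\[
H(v)=\sum_i\log(1+e^{v_i})-\log\Bigl(1+\sum_ie^{v_i}\Bigr).
\]
We have $|\partial_iH|\le1$. The matrix $\nabla^2H$ is a difference of two positive semidefinite matrices of norm at most one, so its norm is at most one. The chain rule gives the bounds on $\nabla E_d$ and $\nabla^2E_d$.

The density of $\QQ_d$ is even in each coordinate, so all orthants have the same mass. If $|x_i|,|x_j|\le1/(4d)$, then $w(x_i),w(x_j)\ge e^{3d/4}$. When there is at most one mark, one of these two coordinates is unmarked. Therefore
\[
e^{-E_d(x)}\le g_0(x_i)+g_0(x_j)\le2e^{-3d/4}\le2\cdot2^{-d}.
\]
By \eqref{eq:theta}, $\int e^{-E_d}\diff\gamma_d\ge(1-\theta)^d\ge1/4$. Thus $\QQ_d(B_{1/(12d)})\le8\cdot2^{-d}$.
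\end{proof}

\subsection{Isoperimetry}\label{app:iso}

Write $\QQ=\QQ_d$. Let $\mu_0=g_0\gamma_1/(1-\theta)$ and $\mu_1=g_1\gamma_1/\theta$ be the laws of an unmarked and a marked coordinate. Let $\rho_0=\mu_0^{\otimes d}$, and obtain $\rho_j$ from $\rho_0$ by replacing its $j$th factor with $\mu_1$. Then
\begin{equation}\label{eq:mixture}
\QQ=\pi_0\rho_0+\frac{\pi_1}d\sum_{j=1}^d\rho_j=\pi_0\Bigl(1+\sum_jw(x_j)\Bigr)\rho_0,
\end{equation}
where $\pi_0+\pi_1=1$ and $\pi_1/\pi_0=d\theta/(1-\theta)$. By \eqref{eq:theta}, $\pi_0,\pi_1\ge1/4$.

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Fix $\Omega$ with $P:=\QQ^+(\Omega)<\infty$. Then $\Omega$ differs from its closure by a null set. For a suitable sequence $h_k\downarrow0$, the functions $f_k=(1-\operatorname{dist}(\cdot,\Omega)/h_k)_+$ converge almost everywhere to $1_\Omega$ and satisfy
\[
\limsup_k\int|\nabla f_k|\diff\QQ\le P.
\]
We use only these two properties. Passing to $1-f_k$ and the complement of $\Omega$ if necessary, we may assume that $s:=\QQ(\Omega)\in(0,1/2]$. We must show that $P\ge c\,\II(s)$.

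\emph{Step 1: the unmarked component.}
Let $T$ be the increasing map that pushes $\gamma_1$ to $\mu_0$. It is odd. For $z\ge0$ we have $\Phi(-z)=\mu_0((T(z),\infty))\le\Phi(-T(z))/(1-\theta)$. Since $\II$ is concave and increasing on $[0,1/2]$ and vanishes at zero, it follows that $\varphi(z)\le\varphi(T(z))/(1-\theta)$. Hence, for all $z$,
\[
T'(z)=\frac{(1-\theta)\varphi(z)}{g_0(T(z))\,\varphi(T(z))}\le1+w(T(z)).
\]
Apply $T$ to every coordinate. The Jacobian at the preimage of $x$ is diagonal, with norm at most $1+\sum_jw(x_j)$. By \eqref{eq:mixture}, $\int|\nabla(f_k\circ T)|\diff\gamma_d\le4\int|\nabla f_k|\diff\QQ$. Now (F1) gives
\begin{equation}\label{eq:step1}
\II(\rho_0(\Omega))\le4P.
\end{equation}

\emph{Step 2: the marked components.}
Both $\mu_0$ and $\mu_1$ are symmetric. For $t\ge0$, each gives $(t,\infty)$ mass at most $2\Phi(-t)\le C\varphi(t)$. For $\mu_0$ this holds because $\mu_0\le2\gamma_1$, and for $\mu_1$ because $g_1$ decreases in $|t|$. Their distribution functions therefore differ by at most $C\varphi$. Integration by parts gives
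\[
\Bigl|\int f\diff\mu_1-\int f\diff\mu_0\Bigr|\le C\int|f'|\diff\gamma_1
\]
for bounded Lipschitz $f$. Replacing the $j$th factor of $\rho_0$ with $\gamma_1$ yields the measure $(1-\theta)(1+w(x_j))\rho_0\le4\QQ$. Thus $|\int f_k\diff\rho_j-\int f_k\diff\rho_0|\le C\int|\partial_jf_k|\diff\QQ$. We average over $j$, use $\sum_j|\partial_jf_k|\le\sqrt d\,|\nabla f_k|$, and let $k\to\infty$:
\begin{equation}\label{eq:step2}
|s-\rho_0(\Omega)|\le CP/\sqrt d.
\end{equation}

\emph{Step 3: the case $s\ge e^{-4d}$.}
If $|s-\rho_0(\Omega)|\le s/2$, then $\rho_0(\Omega)\in[s/2,3/4]$. In that case $\II(\rho_0(\Omega))\ge\II(s/2)\ge\II(s)/2$, and \eqref{eq:step1} suffices. Otherwise \eqref{eq:step2} gives $P\ge cs\sqrt d\ge cs\sqrt{\log(1/s)}\ge c\,\II(s)$.

\emph{Step 4: the case $s<e^{-4d}$.}
Let $\mu_\pm$ be $\mu_0$ conditioned on the two half-lines. Splitting each factor $\mu_0$ in \eqref{eq:mixture}, we write $\QQ=\sum_\alpha\lambda_\alpha\zeta_\alpha$. Here each $\zeta_\alpha$ is a product with factors among $\mu_+,\mu_-,\mu_1$, and $\lambda_\alpha\ge2^{-d}/(4d)\ge e^{-2d}$. In particular $\zeta_\alpha(\Omega)\le e^{2d}s\le\sqrt s$. By Lemma~\ref{lem:oned}, each $\zeta_\alpha$ is a $C$-Lipschitz image of $\gamma_d$. Applying (F1) to each of them gives
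\[
P\ge c\sum_\alpha\lambda_\alpha\II(\zeta_\alpha(\Omega))\ge c\sum_\alpha\lambda_\alpha\zeta_\alpha(\Omega)\sqrt{\log(1/s)}\ge c\,\II(s).
\]

This proves the isoperimetric inequality, and the log-Sobolev inequality follows. By Proposition~\ref{prop:model}, $\mathrm d\gamma_d/\mathrm d\QQ\le e^{2d^2}$. The two convergence bounds then follow from (F3).
\end{proof}

\begin{lemma}\label{lem:oned}
Each of $\mu_1,\mu_+,\mu_-$ is a $C$-Lipschitz image of $\gamma_1$.
\end{lemma}

\begin{proof}
The function $1/g_1(t)=1+e^{-d}\cosh(d^2t)$ is a sum of log-convex functions. So $g_1$ is log-concave, and (F2) applies to $\mu_1$.

On $t\ge0$, the function $g_0$ is within a factor $2$ of the log-concave function $1/(1+e^{d-d^2t})$. Thus $\mu_+$ is within a factor $4$ of a probability measure that, by (F2), satisfies the Gaussian isoperimetric inequality with constant $1$. The boundary measure of a set, its mass and the mass of its complement change by at most this factor. Hence $\mu_+$ satisfies the inequality with constant $1/16$. Applied to half-lines, this says that the increasing map from $\gamma_1$ to $\mu_+$ has derivative at most $16$. The case of $\mu_-$ follows by symmetry.
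\end{proof}

\section{Lower bounds on the slope}

\subsection{A random square in the latent space}\label{app:square}

\begin{proof}[Proof of Proposition~\ref{prop:square}]
Fix $2\le p<\infty$, and assume that $S:=\|\nabla G\|_p$ is finite. Let $n=\lfloor(2\delta)^{-1/2}\rfloor$. Then $n\ge2$, $n\ge(8\delta)^{-1/2}$ and $n^2\delta\le1/2$.

Draw one index $\iota$ and, independently, four independent vectors $Z_1,\dots,Z_4\sim\gamma_m$. For $u=(\alpha,\beta)\in[0,\pi/2]^2$, set
\[
Z(u)=\cos\alpha\cos\beta\,Z_1+\sin\alpha\cos\beta\,Z_2+\cos\alpha\sin\beta\,Z_3+\sin\alpha\sin\beta\,Z_4.
\]
Each $Z(u)$ has law $\gamma_m$, and the cross-covariance of $Z(u)$ and $Z(u')$ is $\cos(\alpha-\alpha')\cos(\beta-\beta')I_m$. Points on opposite sides of the square therefore give independent vectors.

Restrict $u$ to the regular $n\times n$ grid that contains the corners of the square. Its spacing is at most $\pi/n$. Put $X(u)=G_\iota(Z(u))$. Draw $Y(u)$ from the conditional law of $Y$ given $(\iota,Z)$, evaluated at $(\iota,Z(u))$, using independent randomness at each grid point. Each triple $(\iota,X(u),Y(u))$ then has the law of $(\iota,X,Y)$. Call $\sign Y(u)$ the \emph{colour} of $u$, and consider three events:
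\begin{itemize}
\item[(a)] At every grid point, $|X(u)-Y(u)|_\infty\le r$ and $Y(u)\notin B_r$.
\item[(b)] No colour occurs on two opposite sides of the grid.
\item[(c)] Whenever $u$ is the lower left corner of a grid cell and $u'$ is another corner of that cell, $|X(u)-X(u')|_\infty\le r$.
\end{itemize}

\emph{The three events cannot all occur.}
Suppose that (a) and (c) hold, and take $u,u'$ as in (c). Then $|Y(u)-Y(u')|_\infty\le3r$. All coordinates of $Y(u)$, with at most one exception, exceed $3r$ in absolute value. Those coordinates have the same sign in $Y(u')$. Hence the four corners of any cell carry at most two colours.

Now divide a square into $n\times n$ closed tiles, and give each tile the colour of the corresponding grid point. Tiles that share a point correspond to corners of a single cell. The unions of tiles of each colour thus form a finite closed cover in which no point is covered three times. By (F4), one of these sets meets two opposite sides, so (b) fails.

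\emph{Their probabilities.}
Given $\iota$, the colours of two points on opposite sides are independent. They agree with probability $\EE\sum_\sigma\Pr(\sign Y=\sigma\mid\iota)^2$, and there are at most $2n^2$ such pairs. By \eqref{eq:square} and a union bound, the probability that (a) or (b) fails is at most $n^2\delta\le1/2$. So (c) fails with probability at least $1/2$.

Event (c) involves at most $3n^2$ pairs. For each of them, the correlation between $Z(u)$ and $Z(u')$ is $\cos\omega$ with $0\le\omega\le2\pi/n$. We apply Lemma~\ref{lem:rotation} to each coordinate of $G_\iota$, conditionally on $\iota$, and then use Markov's inequality. This gives
\[
\frac12\le3n^2d\Bigl(\frac{2\pi\sqrt p\,S}{nr}\Bigr)^p,\qquad\text{that is,}\qquad
S\ge\frac{r\,n^{1-2/p}}{2\pi\sqrt p\,(6d)^{1/p}}.
\]
The first bound follows from $n\ge(8\delta)^{-1/2}$. For the second, use $\|\nabla G\|_\infty\ge\|\nabla G\|_p$ with $p=\log(d/\delta)>2$, for which $(\delta/d)^{1/p}=1/e$.
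\end{proof}

\begin{lemma}[Maurey--Pisier]\label{lem:rotation}
Let $Z,Z'\sim\gamma_m$ be jointly Gaussian with cross-covariance $(\cos\omega)I_m$, where $\omega\ge0$. For every locally Lipschitz $f:\R^m\to\R$ and $2\le p<\infty$,
\[
\EE|f(Z')-f(Z)|^p\le(\omega\sqrt p)^p\,\EE|\nabla f(Z)|^p.
\]
\end{lemma}

\begin{proof}
Let $W\sim\gamma_m$ be independent of $Z$, and put $Z_t=Z\cos t+W\sin t$. Then $(Z_0,Z_\omega)$ has the law of $(Z,Z')$. For each $t$, the vectors $Z_t$ and $\dot Z_t$ are independent with law $\gamma_m$. By the theorems of Rademacher and Fubini, almost surely $f(Z_\omega)-f(Z_0)=\int_0^\omega\langle\nabla f(Z_t),\dot Z_t\rangle\diff t$. Apply Minkowski's inequality and the bound $\sqrt p$ on the $L^p$ norm of a standard normal variable.
\end{proof}

\subsection{Application to the model}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We apply Proposition~\ref{prop:square} with $r=1/(12d)$.

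For (i), realize the coupling by drawing $Y$ from its conditional law given $X$. For all $j$ and $\sigma$ we have $\Pr(\iota=j,\sign Y=\sigma)\le2^{-d}$. Summing over the indices $j$ of positive probability,
\[
\EE\sum_\sigma\Pr(\sign Y=\sigma\mid\iota)^2\le2^{-d}\sum_j\sum_\sigma\Pr(\sign Y=\sigma\mid\iota=j)\le J2^{-d}.
\]
By Proposition~\ref{prop:model}, the left side of \eqref{eq:square} is at most $\varepsilon+8\cdot2^{-d}+2J2^{-d}\le\delta$. This proves (i). Part (ii) is the case $\varepsilon=0$, $J=1$, $\delta=10\cdot2^{-d}$.

For (iii), take $Y=X$, with law $\PP$. By assumption, $\int(\mathrm d\PP/\mathrm d\QQ_d)^2\diff\QQ_d\le2$. The Cauchy--Schwarz inequality on $B_r$ gives $\PP(B_r)\le4\cdot2^{-d/2}$. The same inequality on each orthant gives $\sum_\sigma\Pr(\sign X=\sigma)^2\le2\cdot2^{-d}$. So \eqref{eq:square} holds with $\delta=8\cdot2^{-d/2}\le1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
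Put $d=\lceil\log_2D\rceil$, $M=\lfloor D/d\rfloor$ and $\QQ=\QQ_d^{\otimes M}\otimes\gamma_{D-Md}$. The energy is a sum of copies of $E_d$ on disjoint blocks of coordinates, so its Hessian has norm at most $2d^4$. The log-Sobolev constant is universal by Theorem~\ref{thm:iso} and (F3).

Let $\PP=G_\#\gamma_m$ and $v=1-\TV(\PP,\QQ)$. We may assume that $v>0$. The probability measure $\rho=(\PP\wedge\QQ)/v$ has relative entropy at most $\log(1/v)$ with respect to both $\PP$ and $\QQ$. The transport inequality in (F3) holds for $\QQ$. It holds for $\PP$ with $\kappa=L^2$, as one sees by pulling the density $\mathrm d\rho/\mathrm d\PP$ back through $G$. Therefore
\[
W_2(\PP,\QQ)^2\le\bigl(W_2(\PP,\rho)+W_2(\rho,\QQ)\bigr)^2\le CL^2\log(1/v).
\]
Under an optimal coupling, some block $(X',Y')$ has $\EE|X'-Y'|^2\le CL^2\log(1/v)/M$. By Markov's inequality,
\begin{equation}\label{eq:block}
\varepsilon:=\Pr\bigl(|X'-Y'|_\infty>1/(12d)\bigr)\le Cd^2L^2\log(1/v)/M.
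\end{equation}
The block $X'$ is the output of an $L$-Lipschitz generator, and $Y'\sim\QQ_d$. Set $\delta=\varepsilon+10\cdot2^{-d}$, and note that $\log(d/\delta)\le2d$. Either $\delta>1/8$ or Theorem~\ref{thm:lower}(i) applies. In both cases $\delta\ge c/(d^3L^2)$. Since $L^2\le2^{d/2}$, for large $D$ the term $10\cdot2^{-d}$ is at most half of this bound. Thus $\varepsilon\ge c/(d^3L^2)$, and \eqref{eq:block} gives
\[
\log(1/v)\ge\frac{cM}{d^5L^4}\ge\frac{cD}{L^4\log^6D}.\qedhere
\]
\end{proof}

\section{Generators for fast-mixing targets}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Call a quantity \emph{moderate} if it is at most $(a\log(1/\varepsilon))^C$. After a translation, $\nu$ has mean zero, so $\int|x|^2\diff\nu\le ad\le a^2$. Let $\varepsilon'=\varepsilon/C_0$ for a large universal constant $C_0$, and put
\[
\lambda=\varepsilon'/a,\qquad\eta=\varepsilon'\lambda,\qquad R=Ca\log(1/\varepsilon').
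\]
By (F3), the constant in $R$ can be chosen so that $\nu(|x|>R)\le\varepsilon'$. Fix an $\eta$-net of the ball of radius $R+1$, contained in that ball, with $N\le(3(R+1)/\eta)^d$ points. Let $q$ send each point of $\R^d$ to a nearest net point. Both $R$ and $\log N$ are moderate.

\emph{Step 1: a path with independent endpoints.}
Take the path $(X_t)_{t\in[-1,1]}$ of Lemma~\ref{lem:path}, with $k=\lceil7a^2\log(N^2/\varepsilon')\rceil$. The law of $(q(X_{-1}),q(X_1))$ is within $\varepsilon'$ in total variation of $q_\#\nu\otimes q_\#\nu$. Couple it with a pair $(V,V')$ that has this product law. With probability at least $1-4\varepsilon'$, the two pairs agree, both endpoints of $X$ have norm at most $R$, and $X$ obeys the Lipschitz bound of the lemma.

On that event, define $\Gamma$ by adding to $X$ the affine function of $t$ that moves its endpoints to $V$ and $V'$. Otherwise let $\Gamma$ be the straight segment from $V$ to $V'$. The path $\Gamma$ is always $\ell$-Lipschitz, for a deterministic moderate $\ell$. Its endpoints are independent with law $q_\#\nu$. For each fixed $t$,
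\begin{equation}\label{eq:close}
\Pr\bigl(|\Gamma_t-X_t|\le\eta\text{ and }|q(\Gamma_t)-\Gamma_t|\le\eta\bigr)\ge1-5\varepsilon'.
\end{equation}

\emph{Step 2: a map on the edges of a cube.}
Let $n=2+\lceil2\log_2(N/\varepsilon')\rceil$, which is moderate. Assign independent points of law $q_\#\nu$ to the vertices of $[-1,1]^n$. Parametrize each edge $e$ by its free coordinate $t\in[-1,1]$. Draw a path $\Gamma^e$ from the law of $\Gamma$ conditioned on the two assigned endpoints, using independent randomness for each edge. Every $\Gamma^e$ has the law of $\Gamma$, and two edges with no common vertex carry independent paths.

These paths define a map $F$ on the union of the edges. It is $(n+2)\ell$-Lipschitz for the Euclidean distance. Indeed, on two edges that meet, it is $\sqrt2\,\ell$-Lipschitz. Points on disjoint edges are at distance at least $2$, and are joined along edges by a path of length at most $2n+4$. By Kirszbraun's theorem, $F$ extends to $\R^n$ with the same constant.

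Let $\nu_t$ be the average of the Gaussian laws $\mathcal N(\Gamma^e_t,\lambda^2I_d)$ over all $n2^{n-1}$ edges. We claim that
\begin{equation}\label{eq:edges}
\EE\,\TV(\nu_t,\nu)\le C\varepsilon'\qquad\text{for every }t\in[-1,1].
\end{equation}
Moving the mean of such a Gaussian by $x$ costs at most $|x|/\lambda$ in total variation. We make four replacements.
\begin{itemize}
\item Replace each $\Gamma^e_t$ by $q(\Gamma^e_t)$. By \eqref{eq:close}, the expected cost is at most $6\varepsilon'$.
\item Replace the empirical law of the points $q(\Gamma^e_t)$ by the law of $q(\Gamma_t)$. Each edge meets at most $2n$ edges, counting itself, so each of the $N$ frequencies has variance at most $2^{2-n}$. The expected cost is at most $N2^{1-n/2}\le\varepsilon'$.
\item Replace $q(\Gamma_t)$ by $X_t$. By \eqref{eq:close}, the cost is at most $7\varepsilon'$. We have now reached $\nu*\mathcal N(0,\lambda^2I_d)$.
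\item Remove the Gaussian noise. For $X\sim\nu$ we have $\EE\nabla U(X)=0$, so the law of $X+x$ has relative entropy $\EE[U(X+x)-U(X)]\le a|x|^2/2$ with respect to $\nu$. By Pinsker's inequality, the cost is at most $\lambda\sqrt{ad}\le\varepsilon'$.
\end{itemize}
This proves \eqref{eq:edges}.

\emph{Step 3: projecting the Gaussian onto the edges.}
For $z\in\R^n$, let $s_2(z)$ be the second smallest of $|z_1|,\dots,|z_n|$. Put $\tau=\sqrt\varepsilon/n$ and $s=\max(s_2,\tau)$. Let $y(z)$ be the vector $z/s(z)$ with each coordinate clipped to $[-1,1]$. Define
\[
G(z,z')=F(y(z))+\lambda z',\qquad(z,z')\in\R^n\times\R^d.
\]
A union bound over pairs of coordinates gives
\begin{equation}\label{eq:s2}
\gamma_n(s_2\le h)\le n^2h^2/2\qquad(h>0).
\end{equation}
So the event $\{s_2>\tau\}$ has probability at least $1-\varepsilon/2$. On this event, $y(z)$ almost surely has exactly one coordinate in $(-1,1)$. It therefore lies on an edge $e$, at some parameter $t$. By symmetry under permutations and sign changes, $e$ is uniform and independent of $t$. The conditional law of $G$ is thus a mixture of the measures $\nu_t$, with a mixing law that does not depend on $F$. By \eqref{eq:edges} and convexity, some realization of $F$ puts this mixture within $C\varepsilon'\le\varepsilon/2$ of $\nu$. For that realization, $\TV(G_\#\gamma_{n+d},\nu)\le\varepsilon$.

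\emph{Step 4: the slope.}
The function $s$ is $1$-Lipschitz, and the unclipped coordinates satisfy $|z_i|\le s(z)$. Hence $\|\nabla y\|_{\rm op}\le(1+\sqrt n)/s$ almost everywhere, and
\[
\|\nabla G\|_{\rm op}\le1+(n+2)(1+\sqrt n)\,\ell/s.
\]
By \eqref{eq:s2},
\[
\int s^{-2}\diff\gamma_n\le1+\int_1^{\tau^{-2}}\frac{n^2}{2x}\diff x=1+n^2\log(1/\tau).
\]
Since $s\ge\tau$, for $2\le p\le\infty$ we obtain
\[
\|1/s\|_{L^p(\gamma_n)}\le\tau^{-(1-2/p)}\bigl(1+n^2\log(1/\tau)\bigr)^{1/p}.
\]
This is at most a moderate multiple of $\varepsilon^{-(1/2-1/p)}$, uniformly in $p$. Composition with $G_0$ does not increase total variation, and it multiplies the slope by at most $L$.
\end{proof}

\begin{lemma}\label{lem:path}
Let $\nu$ be as in Theorem~\ref{thm:upper}, let $k\ge1$ be an integer, and let $0<\varepsilon'<1/2$. There is a random path $(X_t)_{t\in[-1,1]}$ such that:
\begin{enumerate}
\item[(i)] $X_t\sim\nu$ for every $t$;
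\item[(ii)] $|\Pr(X_{-1}\in\Omega,X_1\in\Omega')-\nu(\Omega)\nu(\Omega')|\le e^{-k/(7a^2)}$ for all Borel sets $\Omega,\Omega'$;
\item[(iii)] with probability at least $1-\varepsilon'$, the path is $Ck\bigl(\sqrt d+\sqrt{\log(k/\varepsilon')}\bigr)$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $h=1/(2a)$ and $Y=X+\sqrt h\,W$, where $X\sim\nu$ and $W\sim\gamma_d$ are independent. Given $Y=y$, the vector $X$ has potential $U(x)+a|x-y|^2$, whose Hessian is at least $aI_d$. By (F2) and scaling, this conditional law is the image of $\gamma_d$ under an $a^{-1/2}$-Lipschitz Brenier map $T_y$. In particular, its covariance is at most $a^{-1}I_d=2hI_d$.

Take $\xi,\xi'\sim\gamma_d$, independent of each other and of $Y$, and form the arc
\[
\alpha\longmapsto T_Y(\xi\cos\alpha+\xi'\sin\alpha),\qquad0\le\alpha\le\pi/2.
\]
Each point of the arc has law $\nu$, and its speed is at most $|\xi|+|\xi'|$. Concatenate $k$ arcs, drawing each new one from its conditional law given its starting point, and rescale time to $[-1,1]$. Every arc has the same marginal law. This gives (i), and (iii) follows from Gaussian concentration and a union bound.

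The endpoints of an arc are conditionally independent given $Y$. The transition operator from one endpoint to the other is therefore $K^*K$, where $Kf(y)=\EE[f(X)\mid Y=y]$. For bounded $f$ we have $\nabla Kf(y)=\Cov(f(X),X\mid Y=y)/h$, and so
\[
|\nabla Kf(y)|^2\le(2/h)\Var(f(X)\mid Y=y).
\]
By tensorization, the law of $Y$ satisfies the Poincar\'e inequality with constant $a+h$. Hence
\[
\Var Kf(Y)\le(4a^2+2)\,\EE\Var(f(X)\mid Y)=(4a^2+2)\bigl(\Var f(X)-\Var Kf(Y)\bigr).
\]
On the centred functions in $L^2(\nu)$, the norm of $K^*K$ is thus at most $1-1/(4a^2+3)\le e^{-1/(7a^2)}$. Applying its $k$th power to centred indicators gives (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
By Proposition~\ref{prop:model} and Theorem~\ref{thm:iso}, Theorem~\ref{thm:upper} applies to $\QQ_d$ with $a=Cd^4$. Since $\log(1/\varepsilon)\le d$, it gives the upper bound. For the lower bound, apply Theorem~\ref{thm:lower}(i) with $J=1$ and $\delta=11\varepsilon$. This settles $p\le d$. For $p>d$, use $\|\nabla G\|_p\ge\|\nabla G\|_d$ and $\varepsilon^{1/d}\ge1/2$.
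\end{proof}

\end{document}
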